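\documentclass[letterpaper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kfix}{\kappa_{\mathrm{fix}}}
\newcommand{\lo}{\mathrm{low}}
\newcommand{\hi}{\mathrm{high}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\title{A sharp threshold on the number of noisy queries for unbiased predictions with operator inference}
\author{Claude}
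\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operators inferred from noisy re-projected data are unbiased, but the states predicted with them are not. This work determines, including the leading constant, how many queries are needed to predict the $k$-th state of a polynomial reduced model accurately and without bias. The answer is $\kappa Q_k$, where $Q_k=1+\ell+\dots+\ell^{k-1}$ for a model of order $\ell$, and $\kappa$ is given by the rate at which trajectories escape to infinity under complex perturbations of the operators. Below this budget, every unbiased predictor has a mean-squared error that is exponentially large in $Q_k$, even if the system is stable and the queries are chosen adaptively. Above it, a randomized design that ignores the responses gives unbiased predictions with vanishing error. We also find the threshold for designs that are fixed in advance, as in active operator inference. It exceeds the optimal one by at most the number of columns of the data matrix as a factor, and this factor is sharp.
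\end{abstract}

\section{Introduction}

Bias is the part of a prediction error that cannot be removed by averaging over independently trained models. Uy, Wang, Wen, and Peherstorfer \cite{UWWP} showed that operator inference \cite{PW} with re-projection \cite{P} estimates projection-based reduced operators without bias when the queries are polluted with Gaussian noise. The predicted states are nevertheless biased, because they depend nonlinearly on the operators. For linear systems, \cite[Proposition~5]{UWWP} removes the bias by inferring a new operator from a new data set at every time step. This takes at least $(k+1)M$ queries for $k$ steps, where $M$ is the number of columns of the data matrix, and it leaves nonlinear systems open. We ask how many queries unbiased predictions really need, and where these queries should be placed.

We show that, as $k\to\infty$, the smallest budget that permits accurate unbiased predictions with a model of polynomial order $\ell$ is
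\begin{equation}\label{eq:intro}
(\kappa+o(1))\,Q_k,\qquad Q_k=\sum_{j=0}^{k-1}\ell^j,\qquad \kappa=\sup_{Y}\frac{2G(Y)}{\Delta(Y)^2}.
\end{equation}
Here $Y$ ranges over complex operators, $G(Y)$ is the rate at which the trajectory of $Y$ escapes to infinity, and $\Delta(Y)$ is the distance from $Y$ to the admissible operators, measured as the signal-to-noise ratio of one query. The lower bound holds for all adaptive designs (Proposition~\ref{prop:lower}). It is attained by a randomized non-adaptive design (Proposition~\ref{prop:upper}). Designs that are fixed in advance have their own threshold, which is at most $M$ times larger (Proposition~\ref{prop:fixed}), and the factor $M$ cannot be improved (Proposition~\ref{prop:gap}). The results cover stable linear systems, as well as nonlinear systems with bounded trajectories and a small time step, including chaotic ones. In particular, the budget grows exponentially with the horizon even for a contracting quadratic system.

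Later work on operator inference with scarce or noisy data includes training with roll outs \cite{UHP} and Bayesian active learning \cite{MGC}. Single-step and multi-step linear predictors are compared in \cite{SLPM}. The Koopman predictors of \cite{SGWF} are unbiased in a different sense, namely that their residuals average to zero over the training data. To our knowledge, the re-sampling scheme of \cite{UWWP} is the only earlier result on the number of queries for unbiased state predictions, and no lower bound was known.

In statistics, distribution-free unbiased estimation of a polynomial functional needs as many samples as its degree \cite{Halmos}. This obstruction disappears for Gaussian noise. Every polynomial of a Gaussian mean has an unbiased estimator, which can be written with imaginary noise \cite{Kolmogorov,Stefanski,SND}; a frequency-truncated version is studied in \cite{ZL}. The threshold \eqref{eq:intro} is therefore caused by variance alone. Random truncation gives unbiased estimators with a small expected cost \cite{McLeish,RG,CCS}, but it does not keep to a fixed budget. None of these works optimizes over designs. For \emph{linear} functions of regression coefficients, the optimal design is given by Elfving's theorem \cite{Elfving}. Our main step, Proposition~\ref{prop:general}, is a counterpart for polynomials of large degree. We write the polynomial as a superposition of exponentials of linear functions, using an integral formula of the type introduced in \cite{BA,BP}. We then draw one exponential at random and use its Elfving design. The resulting error bound has the same exponent as a complex form of the Chapman--Robbins inequality \cite{CR}.

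Section~\ref{sec:prelim} sets up the query model. Section~\ref{sec:lower} defines the threshold and proves the lower bound, and Section~\ref{sec:design} constructs the designs. Section~\ref{sec:examples} evaluates the bounds in examples. Two technical lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:model} recalls the setting of \cite{UWWP}, and Section~\ref{sec:pred} defines the procedures that we compare. Section~\ref{sec:wick} reviews unbiased estimation with a fixed design.

\subsection{Reduced models and noisy queries}\label{sec:model}

For a reduced state $x\in\CC^n$ and an input $u\in\R^p$, let $d(x,u)=[x;x^2;\dots;x^\ell;u]\in\CC^M$, where $x^j$ lists the distinct monomials of degree $j$ in $x$. The operators of a model of order $\ell\ge1$ are collected in a matrix $Y=[A_1,\dots,A_\ell,B]^T\in\CC^{M\times n}$. We set $m=Mn$, and we write $A=A_1$ if $\ell=1$. Fix an initial state $x_0\in\R^n\setminus\{0\}$ and a bounded input sequence $(u_k)$. The states of the model $Y$ are
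\[
x_0(Y)=x_0,\qquad x_{k+1}(Y)=Y^Td(x_k(Y),u_k).
\]
The map $Y\mapsto x_k(Y)$ is a polynomial of degree $Q_k$; cf.\ \cite[Lemma~6]{UWWP}. The unknown operators of the projection-based reduced model form a real matrix $O$, and the goal is to predict $x_k(O)$.

As in \cite{UWWP}, the high-dimensional system is polynomial of order $\ell$. It is queried at states and inputs from a dictionary $\Dcal\in\R^{L\times M}$ of rank $M$, with rows $d_1^T,\dots,d_L^T$. After re-projection, a query of row $i$ returns
\[
z=O^Td_i+\sigma\xi,\qquad \xi\sim N(0,I_n),
\]
with independent noise in each query. We assume that $\sigma>0$ is known and that rows can be queried repeatedly.

\subsection{Designs and predictors}\label{sec:pred}

A \emph{design with budget $K$} makes at most $K$ queries. Each row may be chosen as a measurable function of auxiliary randomness and of the earlier responses. The design is \emph{non-adaptive} if the rows do not depend on the responses, and \emph{fixed} if they are deterministic. Active operator inference and the re-sampling scheme of \cite{UWWP} use fixed designs.

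A \emph{predictor} is a measurable function $T\in\R^n$ of the responses and the auxiliary randomness. It is \emph{unbiased} for a function $F$ if $\Exp_O[T]=F(O)$ for all $O\in\R^{M\times n}$. Accuracy is measured on a given nonempty compact convex set $\Theta\subset\R^{M\times n}$, for example a ball around a nominal model. The \emph{worst-case mean-squared error} (MSE) is
\[
\sup_{O\in\Theta}\Exp_O\|T-F(O)\|_2^2 .
\]
Throughout, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $k$ or on the predictor.

\subsection{Unbiased predictions with a fixed design}\label{sec:wick}

Let the queried rows form a data matrix $D$ of rank $M$. The least-squares solution of operator inference is $\hat O=O+E$, where the columns of $E$ are independent with distribution $N(0,\sigma^2(D^TD)^{-1})$; see \cite[Proposition~1]{UWWP}. Let $E'$ be an independent copy of $E$ and define
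\begin{equation}\label{eq:wick}
T_F=\Exp\big[F(\hat O+\ii E')\,\big|\,\hat O\big],\qquad Z_D=(E+\ii E')/\sqrt2 .
\end{equation}
We use the bilinear pairing $\ip{\zeta}{Y}=\tr(\zeta^TY)$ on $\CC^{M\times n}$. The following identities are classical \cite{Bargmann,Stefanski}.

\begin{lemma}\label{lem:wick}
Let $F$ be the sum of a polynomial and a function $\int e^{\ip{\zeta}{\cdot}}\mu(\zeta)\,d\zeta$, where $\mu$ is integrable with bounded support. Then $\Exp_O[T_F]=F(O)$, and
$\Exp_O\|T_F-y\|_2^2=\Exp\|F(O+Z_D)-y\|_2^2$ for every vector $y$.
\end{lemma}

\begin{proof}
Put $\Sigma(\zeta,\zeta')=\Exp[\ip{\zeta}{E}\ip{\zeta'}{E}]$. For $F_\zeta=e^{\ip{\zeta}{\cdot}}$ we have $T_{F_\zeta}=\exp(\ip{\zeta}{\hat O}-\Sigma(\zeta,\zeta)/2)$, which has mean $F_\zeta(O)$. Moreover,
\[
\Exp_O\big[T_{F_\zeta}\overline{T_{F_{\zeta'}}}\big]=\exp\big(\ip{\zeta+\bar\zeta'}{O}+\Sigma(\zeta,\bar\zeta')\big)=\Exp\big[F_\zeta(O+Z_D)\overline{F_{\zeta'}(O+Z_D)}\big].
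\]
Differentiating at zero and integrating in $\zeta$ and $\bar\zeta'$ extends both identities to the components of $F-y$.
\end{proof}

Thus $M$ queries suffice for an unbiased prediction at every horizon. The question is when such a prediction can also be accurate.

\section{A lower bound on the number of queries}\label{sec:lower}

Section~\ref{sec:escape} introduces the constant $\kappa$ and relates it to the growth of the states. Section~\ref{sec:adaptive} shows that no design succeeds below the threshold.

\subsection{Escape rate of perturbed models}\label{sec:escape}

For $Z,Y\in\CC^{M\times n}$ define
\begin{equation}\label{eq:norm}
\|Z\|=\frac1\sigma\max_{1\le i\le L}\|Z^Td_i\|_2,\qquad \Delta(Y)=\min_{O\in\Theta}\|Y-O\|.
\end{equation}
The norm $\|Z\|$ is the largest signal-to-noise ratio with which one query sees the perturbation $Z$. Let $J_j(O)$ be the Jacobian of $x\mapsto O^Td(x,u_j)$ at $x_j(O)$.

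\begin{assumption}\label{ass}
There are $b\ge1$ and $0<q<\sqrt\ell$ such that, for all $O\in\Theta$ and $0\le j\le k$,
\[
\|x_k(O)\|_2\le b,\qquad \|J_{k-1}(O)\cdots J_j(O)\|_2\le b\,q^{k-j}.
\]
\end{assumption}

For $\ell=1$, this says that every model in $\Theta$ has spectral radius $\rho(A)<1$. For $\ell\ge2$, nearby trajectories may separate exponentially. For example, the assumption holds if the trajectories are uniformly bounded and $J_j=I+\mathcal O(\delta t)$ with a small time step $\delta t$. We set $\beta=1$ if $q<1$, and otherwise we fix $\beta\in(q,\sqrt\ell)$. In both cases $\beta^{2k}/Q_k\to0$.

Write $\log^+s=\log\max\{1,s\}$. The \emph{escape rate} and the threshold constant are
\begin{equation}\label{eq:kappa}
G(Y)=\begin{cases}\log^+\rho(A),&\ell=1,\\[2pt] \lim_{k\to\infty}Q_k^{-1}\log^+\|x_k(Y)\|_2,&\ell\ge2,\end{cases}
\qquad\quad
\kappa=\sup_{Y\in\CC^{M\times n}\setminus\Theta}\frac{2G(Y)}{\Delta(Y)^2}.
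\end{equation}
For $\ell\ge2$, this is the usual construction of the Green function in polynomial dynamics \cite{Milnor}, regarded as a function of the operators. It does not vanish identically. Indeed, let $Y_*$ be the model $x\mapsto e\,(x_0^Tx/\|x_0\|_2^2)^\ell\,x_0$. Induction gives
\begin{equation}\label{eq:Ystar}
x_k(Y_*)=e^{Q_k}x_0,\qquad G(Y_*)=1 .
\end{equation}

The next lemma contains all that we use about the dynamics. Its proof is in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{ass}, the limit in \eqref{eq:kappa} exists, $0<\kappa<\infty$, and there is $r_0\in(0,1]$ such that the following hold with $r_k=r_0\beta^{-k}$.
\begin{enumerate}
\item[(i)] $\log^+\|x_k(Y)\|_2\le CQ_k\log(2+\|Y\|)$ for all $Y$ and $k\ge1$.
\item[(ii)] If $\Delta(Y)\le r_k$, then $\max_{j\le k}\|x_j(Y)\|_2\le2b$.
\item[(iii)] For each $\kappa'\in(0,\kappa)$ there is $Y\notin\Theta$ with $\liminf_kQ_k^{-1}\log\|x_k(Y)\|_2>\kappa'\Delta(Y)^2/2$.
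\item[(iv)] For each $\kappa'>\kappa$ and all large $k$, every $Y$ with $\Delta(Y)\ge r_k$ satisfies
\[
\max_{j\le k}\|x_j(Y)\|_2\le\exp\big(\kappa'Q_k\Delta(Y)^2/2\big).
\]
\end{enumerate}
The same is true if $\Delta$ and $\kappa$ are defined with any other norm on $\CC^{M\times n}$.
\end{lemma}

\subsection{Error of unbiased predictions with adaptive designs}\label{sec:adaptive}

The Chapman--Robbins inequality \cite{CR} bounds a variance from below by comparing two real parameters. With Gaussian noise, the second parameter may be complex.

\begin{lemma}\label{lem:CR}
Let $T$ be a predictor with budget $K$, and let $\Exp_O\|T\|_2^2<\infty$ for one real $O$. Then $T$ is integrable under all real operators, and its mean extends to an entire function $F$ on $\CC^{M\times n}$. For all complex $Z$,
\begin{equation}\label{eq:CR}
\|F(O+Z)-F(O)\|_2^2\le\big(e^{K\|Z\|^2}-1\big)\,\Exp_O\|T-F(O)\|_2^2 .
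\end{equation}
For a fixed design with data matrix $D$, the exponent can be replaced by $\|DZ\|_F^2/\sigma^2$.
\end{lemma}

\begin{proof}
By adding queries that are ignored, we may assume that there are exactly $K$, with rows $i_1,\dots,i_K$ and noise vectors $\xi_1,\dots,\xi_K$ under $O$. Put
\[
y_s=Z^Td_{i_s}/\sigma,\qquad \Lambda_Z=\prod_{s=1}^K\exp\big(y_s^T\xi_s-y_s^Ty_s/2\big).
\]
For real $Z$, this is the likelihood ratio of $O+Z$ with respect to $O$. For $Z$ in a bounded set, $|\Lambda_Z|$ is at most a constant times $\exp(C\sum_s\|\xi_s\|_2)$, which is square integrable. Hence $F(O+Z)=\Exp_O[T\Lambda_Z]$ is well defined and entire.

Given the auxiliary randomness and the earlier responses, $y_s$ is deterministic and $\xi_s$ is standard normal. The $s$-th factor of $\Lambda_Z$ therefore has conditional mean $1$, and its squared modulus has conditional mean
\[
\exp\big(2\|\re y_s\|_2^2-\re(y_s^Ty_s)\big)=e^{\|y_s\|_2^2}\le e^{\|Z\|^2}.
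\]
It follows that $\Exp_O[\Lambda_Z]=1$ and $\Exp_O|\Lambda_Z-1|^2\le e^{K\|Z\|^2}-1$. Now apply the Cauchy--Schwarz inequality to $F(O+Z)-F(O)=\Exp_O[(T-F(O))(\Lambda_Z-1)]$. For a fixed design, use $\sum_s\|y_s\|_2^2=\|DZ\|_F^2/\sigma^2$ instead.
\end{proof}

By the identity theorem, a predictor of $x_k$ that has finite MSE and is unbiased on some nonempty open set is unbiased everywhere. So the next bound also applies if unbiasedness is required only in an arbitrarily small neighborhood of the true operators.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{ass} hold, and let the budgets $K_k$ satisfy $K_k/Q_k\to\theta<\kappa$. For all large $k$, every unbiased predictor of $x_k$ with budget $K_k$ has worst-case MSE at least $e^{cQ_k}$.
\end{proposition}

\begin{proof}
Choose $\kappa'\in(\theta,\kappa)$, take $Y$ from Lemma~\ref{lem:growth}(iii), and let $O\in\Theta$ be nearest to $Y$. If the MSE at $O$ is finite, then the entire function in Lemma~\ref{lem:CR} is $x_k$. By \eqref{eq:CR}, for large $k$ the MSE at $O$ is at least
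\[
(\|x_k(Y)\|_2-b)^2\,e^{-K_k\Delta(Y)^2}\ge\exp\big((\kappa'Q_k-K_k)\Delta(Y)^2\big)\ge e^{cQ_k}.\qedhere
\]
\end{proof}

\section{Designs for unbiased state predictions}\label{sec:design}

Inequality \eqref{eq:CR} credits every query with the information of the best row for the perturbation $Z$. In general, no fixed design can use the best row for all perturbations at once. This section shows that a randomized design nevertheless attains the threshold.

Section~\ref{sec:elfving} treats one exponential function, and Section~\ref{sec:super} decomposes a polynomial into exponentials. Section~\ref{sec:alg} combines the two. Fixed designs are analyzed in Section~\ref{sec:fixed}, and predictions with a small bias in Section~\ref{sec:tol}.

\subsection{A design for one exponential}\label{sec:elfving}

Let $\|\zeta\|_*=\max_{\|Z\|\le1}\re\ip{\zeta}{Z}$ be the dual norm. By \eqref{eq:norm}, its unit ball is the convex hull of the matrices $\sigma^{-1}d_ia^T$ with $a\in\CC^n$ and $\|a\|_2\le1$. Hence each $\zeta\ne0$ has a decomposition
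\begin{equation}\label{eq:elfving}
\zeta=\frac1\sigma\sum_{i=1}^Ld_ia_i^T,\qquad \sum_{i=1}^L\|a_i\|_2=\|\zeta\|_* .
\end{equation}
We fix a Borel choice of the $a_i$ and omit the terms with $a_i=0$. Following Elfving \cite{Elfving}, we allocate queries in proportion to $\|a_i\|_2$. Given a real number $\nu>0$, we query row $i$ exactly $\nu_i=\lceil\nu\|a_i\|_2/\|\zeta\|_*\rceil$ times, which takes at most $\nu+L$ queries in total. With $\hat z_i$ the average response of row $i$, define
\begin{equation}\label{eq:U}
U_{\zeta,\nu}=\exp\sum_i\Big(\frac{a_i^T\hat z_i}{\sigma}-\frac{a_i^Ta_i}{2\nu_i}\Big).
\end{equation}
The Gaussian computation in the proof of Lemma~\ref{lem:CR}, together with $\sum_i\|a_i\|_2^2/\nu_i\le\|\zeta\|_*^2/\nu$, gives
\begin{equation}\label{eq:Umom}
\Exp_O[U_{\zeta,\nu}]=e^{\ip{\zeta}{O}},\qquad
\Exp_O|U_{\zeta,\nu}|^2\le\exp\big(2\re\ip{\zeta}{O}+\|\zeta\|_*^2/\nu\big).
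\end{equation}

\subsection{Polynomials as superpositions of exponentials}\label{sec:super}

We need a superposition whose weights decay exactly as fast as the square root of the second moment in \eqref{eq:Umom} grows. Let $h(\zeta)=\max_{O\in\Theta}\re\ip{\zeta}{O}$. Integrals over $\zeta$ are with respect to Lebesgue measure on $\CC^{M\times n}\cong\R^{2m}$.

\begin{lemma}\label{lem:rep}
Let $0<r\le1$ and $\nu\ge4/r$. Let $F:\CC^{M\times n}\to\CC^n$ be a polynomial such that
\begin{equation}\label{eq:hyp}
\|F(Y)\|_2\le S\exp\Big(\frac\nu2\max\{\Delta(Y)-4r,0\}^2\Big)\qquad\text{for all }Y.
\end{equation}
Then $F(Y)=\int e^{\ip{\zeta}{Y}}\mu(\zeta)\,d\zeta$ for all $Y$, where $\mu$ is continuous and
\begin{equation}\label{eq:mu}
\|\mu(\zeta)\|_2\le CSr^{-m}\exp\Big(-h(\zeta)-2r\|\zeta\|_*-\frac{\|\zeta\|_*^2}{2\nu}\Big).
\end{equation}
The constant $C$ depends only on $n$, $\Dcal$, $\sigma$, and $\Theta$.
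\end{lemma}

The proof in Appendix~\ref{app:rep} gives a formula for $\mu$. It is the only place where the convexity of $\Theta$ is used. Note that $C$ does not depend on the degree of $F$.

\subsection{A randomized design that attains the threshold}\label{sec:alg}

Algorithm~\ref{alg} starts with an ordinary operator-inference step. Its data matrix $D$ has $K_0$ rows from the dictionary and rank $M$, and its quality is measured by
\[
\varepsilon^2=\max_{1\le i\le L}d_i^T(D^TD)^{-1}d_i .
\]
The exponentials with $\|\zeta\|_*\le t_0=r/\varepsilon^2$ are estimated from these data. The others are handled by importance sampling with one draw, in the manner of single-term estimators \cite{RG}. The sampling density is
\[
\varphi(\zeta)=C_0^{-1}r^{2m}e^{-r\|\zeta\|_*},\qquad C_0=\int e^{-\|\zeta\|_*}d\zeta .
\]

\begin{algorithm}[ht]
\caption{Unbiased prediction with a randomized design}\label{alg}
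\begin{algorithmic}[1]
\Procedure{Predict}{$D,r,\nu,\mu$}
\State Query the rows of $D$ and compute the least-squares solution $\hat O$
\State Set $T_\lo=T_{F_\lo}$ as in \eqref{eq:wick}, where $F_\lo(Y)=\int_{\|\zeta\|_*\le t_0}e^{\ip{\zeta}{Y}}\mu(\zeta)\,d\zeta$
\State Draw $\zeta$ from $\varphi$, independently of the responses, and set $T_\hi=0$
\If{$\|\zeta\|_*>t_0$}
\State Compute $U_{\zeta,\nu'}$ in \eqref{eq:U} from new queries, with $\nu'=\min\{\nu,\|\zeta\|_*/r\}$
\State Set $T_\hi=U_{\zeta,\nu'}\,\mu(\zeta)/\varphi(\zeta)$
\EndIf
\State \Return $T=\re(T_\lo+T_\hi)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The design is non-adaptive. It depends on $F$ only through $r$ and $\nu$, so one set of queries serves all polynomials that satisfy \eqref{eq:hyp}.

\begin{proposition}\label{prop:general}
Let $F$ be as in Lemma~\ref{lem:rep} and real on real matrices. Algorithm~\ref{alg} makes at most $K_0+\nu+L$ queries and is unbiased for $F$. Its worst-case MSE is at most
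\begin{equation}\label{eq:MSE}
CS^2\Big(\frac{\varepsilon^2}{r^2}+r^{-6m}e^{-cr^2/\varepsilon^2}\Big),
\end{equation}
where $c$ and $C$ depend only on $n$, $\Dcal$, $\sigma$, and $\Theta$.
\end{proposition}

\begin{proof}
The number of queries follows from $\nu'\le\nu$. Fix $O\in\Theta$, write $t=\|\zeta\|_*$, and put $F_\hi=F-F_\lo$. Note that $rt_0=r^2/\varepsilon^2$.

We first consider $T_\hi$. Since $t^2/\nu'\le t^2/\nu+rt$, the bound \eqref{eq:Umom} gives $\Exp_O|U_{\zeta,\nu'}|^2\le\exp(2h(\zeta)+t^2/\nu+rt)$. The first two terms in this exponent cancel against the square of \eqref{eq:mu}, so that
\begin{equation}\label{eq:high}
\Exp_O\|T_\hi\|_2^2=\int_{t>t_0}\frac{\|\mu(\zeta)\|_2^2}{\varphi(\zeta)}\,\Exp_O|U_{\zeta,\nu'}|^2\,d\zeta
\le CS^2r^{-4m}\int_{t>t_0}e^{-2rt}d\zeta\le CS^2r^{-6m}e^{-rt_0}.
\end{equation}
By Lemma~\ref{lem:CR}, the real and imaginary parts of $T_\hi$ are integrable under every real $O'$. Conditioning on $\zeta$ shows that $\Exp_{O'}[T_\hi]=F_\hi(O')$. Lemma~\ref{lem:wick} gives $\Exp_{O'}[T_\lo]=F_\lo(O')$, and so $T$ is unbiased.

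We now turn to $T_\lo$. With $Z=Z_D$, Lemma~\ref{lem:wick} gives
\begin{equation}\label{eq:low}
\Exp_O\|T_\lo-F(O)\|_2^2=\Exp\|F_\lo(O+Z)-F(O)\|_2^2 .
\end{equation}
For each $i$, the entries of $Z^Td_i/\sigma$ are independent circular complex Gaussian variables with variance at most $\varepsilon^2$. A union bound and the decomposition \eqref{eq:elfving} then yield
\begin{equation}\label{eq:Z}
\Exp\|Z\|^2\le Ln\varepsilon^2,\qquad \mathbb P(\|Z\|>r)\le Ln\,e^{-r^2/(n\varepsilon^2)},\qquad \Exp|\ip{\zeta}{Z}|^2\le\varepsilon^2t^2 .
\end{equation}

Consider the event $\|Z\|\le r$. By \eqref{eq:hyp}, $F$ is bounded by $S$ on the complex ball of radius $4r$ around $O$. The Schwarz lemma gives $\|F(O+Z)-F(O)\|_2\le S\|Z\|/r$. Also, $\re\ip{\zeta}{O+Z}\le h(\zeta)+rt$, so \eqref{eq:mu} gives
\[
\|F_\hi(O+Z)\|_2\le CSr^{-m}\int_{t>t_0}e^{-rt}d\zeta\le CSr^{-3m}e^{-rt_0/2}.
\]
Hence the contribution of this event to \eqref{eq:low} is bounded by \eqref{eq:MSE}.

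For the event $\|Z\|>r$ we use fourth moments. If $t\le t_0$, then by \eqref{eq:Z}
\[
\big(\Exp|e^{\ip{\zeta}{Z}}|^4\big)^{1/4}=\exp\big(\Exp|\ip{\zeta}{Z}|^2\big)\le e^{rt}.
\]
Minkowski's inequality and \eqref{eq:mu} imply $(\Exp\|F_\lo(O+Z)-F(O)\|_2^4)^{1/4}\le CSr^{-3m}$. By the Cauchy--Schwarz inequality and \eqref{eq:Z}, this event contributes at most $CS^2r^{-6m}e^{-r^2/(2n\varepsilon^2)}$ to \eqref{eq:low}. Combining these bounds with \eqref{eq:high} proves \eqref{eq:MSE}.
\end{proof}

Proposition~\ref{prop:general} does not use the dynamics, and it is a near converse of Lemma~\ref{lem:CR}. If a polynomial has an unbiased predictor with budget $K$ and second moment at most $S^2$ on $\Theta$, then Lemma~\ref{lem:CR} shows that it is bounded by $2S\exp(K\Delta^2/2)$. The same growth bound with a margin $4r$ is sufficient, at the cost of $K_0+L$ further queries. For the states, the margin is negligible.

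\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass} hold, and let $K_k/Q_k\to\theta\in(\kappa,\infty)$. For all large $k$, there is a non-adaptive design with budget $K_k$ that yields unbiased predictors of all of $x_1,\dots,x_k$. Each has worst-case MSE at most $C\beta^{2k}/K_k$, which tends to zero.
\end{proposition}

\begin{proof}
Choose $\kappa<\kappa'<\theta'<\theta''<\theta$, and choose $\alpha\in(0,1/4)$ with $\theta'(1-4\alpha)^2\ge\kappa'$. Set $r=\alpha r_k$, $\nu=\theta'Q_k$, and $S=2b$. Then $\nu r\to\infty$. For large $k$, each $x_j$ with $j\le k$ satisfies \eqref{eq:hyp}. This follows from Lemma~\ref{lem:growth}(ii) where $\Delta\le r_k$. Elsewhere it follows from Lemma~\ref{lem:growth}(iv), because $\Delta-4r\ge(1-4\alpha)\Delta$ there.

Let $D$ consist of $\lfloor(\theta''-\theta')Q_k/L\rfloor$ copies of the dictionary. Algorithm~\ref{alg} then makes at most $\theta''Q_k+L\le K_k$ queries, and $r^2/\varepsilon^2$ is of exact order $Q_k\beta^{-2k}$. If $\beta=1$, then $r$ is constant. If $\beta>1$, then $r^2/\varepsilon^2$ and $r^{-6m}$ both grow exponentially in $k$. In either case the first term in \eqref{eq:MSE} dominates the second.
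\end{proof}

\subsection{Fixed designs}\label{sec:fixed}

Let $w$ be a probability vector on $\{1,\dots,L\}$ for which $H_w=\sum_iw_id_id_i^T$ is nonsingular, and put
\[
\|Z\|_w^2=\frac1{\sigma^2}\sum_{i=1}^Lw_i\|Z^Td_i\|_2^2 .
\]
Define $\kappa_w$ by \eqref{eq:kappa} with the distance to $\Theta$ measured in this norm, and set $\kfix=\inf_w\kappa_w$.

\begin{proposition}\label{prop:fixed}
If only fixed designs are allowed, then Propositions~\ref{prop:lower} and~\ref{prop:upper} hold with $\kfix$ in place of $\kappa$. The upper bound is attained by the predictors \eqref{eq:wick}. Moreover, $\kappa\le\kfix\le M\kappa$.
\end{proposition}

\begin{proof}
Let $\theta<\kfix$, and suppose that the lower bound fails. Then along a subsequence there are unbiased predictors with fixed designs and worst-case MSE at most $e^{o(Q_k)}$. We may assume that the designs have exactly $K_k$ rows and that their row frequencies $w^{(k)}$ converge to some $w^\infty$. Choose $\eta\in(0,1)$ with $\theta/(1-\eta)<\kfix$, and put $w_i=(1-\eta)w_i^\infty+\eta/L$. For large $k$ we have $(1-\eta)w_i^{(k)}\le w_i$ for all $i$. Therefore $\|DZ\|_F^2/\sigma^2\le K_k\|Z\|_w^2/(1-\eta)$. Since $\theta/(1-\eta)<\kappa_w$, the proof of Proposition~\ref{prop:lower} with the norm $\|\cdot\|_w$ gives a contradiction.

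Let $\theta>\kfix$, and choose $w$, $\kappa'$, and $\theta'$ with $\kappa_w<\kappa'<\theta'<\theta$. Query row $i$ exactly $\lceil\theta'Q_kw_i\rceil$ times, which is within the budget for large $k$. The density of $Z_D$ is proportional to $\exp(-\|DZ\|_F^2/\sigma^2)$, and it is bounded by $CQ_k^m\exp(-\theta'Q_k\|Z\|_w^2)$. Apply Lemma~\ref{lem:growth} with the norm $\|\cdot\|_w$. For $O\in\Theta$, $j\le k$, and large $k$, we obtain
\[
\|x_j(O+Z)-x_j(O)\|_2\le3b\,\frac{\|Z\|_w}{r_k}\exp\big(\kappa'Q_k\|Z\|_w^2/2\big).
\]
For $\|Z\|_w\le r_k$ this follows from (ii) and the Schwarz lemma, and otherwise from (ii) and (iv). By Lemma~\ref{lem:wick}, the MSE of $T_{x_j}$ is at most
\[
CQ_k^mr_k^{-2}\int\|Z\|_w^2\,e^{-(\theta'-\kappa')Q_k\|Z\|_w^2}\,dZ\le\frac{C\beta^{2k}}{Q_k}.
\]

Finally, $\|Z\|_w\le\|Z\|$ implies $\kappa\le\kfix$. By the Kiefer--Wolfowitz theorem \cite{KW}, weights that maximize $\det H_w$ satisfy $d_i^TH_w^{-1}d_i\le M$ for all $i$. For these weights the Cauchy--Schwarz inequality gives $\|Z\|^2\le M\|Z\|_w^2$, and so $\kappa_w\le M\kappa$.
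\end{proof}

This leads to a simple replacement for re-sampling, which uses replicates to generate the imaginary noise as in \cite{SND}. Infer $\hat O^{(1)}$ and $\hat O^{(2)}$ from two independent data sets with the same data matrix. Then integrate one complex reduced model and return
\begin{equation}\label{eq:two}
\re\,x_k\Big(\frac{1+\ii}2\,\hat O^{(1)}+\frac{1-\ii}2\,\hat O^{(2)}\Big).
\end{equation}
The operator in \eqref{eq:two} has the distribution of $O+Z_D$. Since $Z_D$ is circularly symmetric, \eqref{eq:two} is unbiased for all $k$ and $\ell$. By Lemma~\ref{lem:wick}, its MSE is at most that of $T_{x_k}$. With the Kiefer--Wolfowitz weights, it uses neither $\sigma$ nor $\Theta$, and it is accurate whenever $\theta>2M\kappa$.

\subsection{Predictions with a small bias}\label{sec:tol}

The next result shows how the cost of exact unbiasedness is approached as a tolerance on the bias is tightened. Let $K(k,\tau,\delta)$ be the smallest budget of a design from which each of $x_1,\dots,x_k$ can be predicted with worst-case MSE at most $\tau$ and with a bias of Euclidean norm at most $\delta$ on $\Theta$.

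\begin{corollary}\label{cor:tol}
Let Assumption~\ref{ass} hold with $q<1$, and let $\Theta$ have an interior point. For all $k\ge1$, $0<\tau\le1$, and $0\le\delta\le1$,
\[
c\le\frac{1+K(k,\tau,\delta)}{1/\tau+\min\{Q_k,\log(1/\delta)\}}\le C,
\]
where $\log(1/0)=\infty$ and the constants do not depend on $k$, $\tau$, or $\delta$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:growth}(i) and (ii), the states $x_1,\dots,x_k$ satisfy \eqref{eq:hyp} with $r=r_0/8$, $S=2b$, and $\nu=CQ_k$. Run Algorithm~\ref{alg} with $\lceil C/\tau\rceil$ copies of the dictionary, but skip the second set of queries also when $\|\zeta\|_*>t_1=C+r^{-1}\log(1/\delta)$. The bounds on \eqref{eq:high} and \eqref{eq:low} remain valid. By \eqref{eq:mu}, the bias on $\Theta$ is at most a constant times $e^{-rt_1}$. At most $K_0+\min\{\nu,t_1/r\}+L$ queries are made. Sufficiently large constants give the upper bound.

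For the lower bound, consider admissible predictors with budget $K$ and entire mean functions $F_1,\dots,F_k$. Let $O$ be an interior point of $\Theta$. The map $x_1$ is linear and nonzero. Hence there is a real $Z$ with $O+Z\in\Theta$, $K\|Z\|^2\le1$, and $\|x_1(Z)\|_2\ge c/\sqrt{K+1}$. The bias on $\Theta$ is at most $\sqrt\tau$, so \eqref{eq:CR} gives $\|x_1(Z)\|_2\le(2+\sqrt{e-1})\sqrt\tau$. Thus $K+1\ge c/\tau$.

Next put $Y(z)=O+z(Y_*-O)$, and choose $s\in(0,1)$ such that $Y(z)\in\Theta$ for $z\in[-s,s]$. By \eqref{eq:CR}, there is $C_1$ with $\|F_j(Y(z))\|_2\le e^{C_1(K+1)}$ for all $j\le k$ and all complex $|z|\le2$. Let $j\ge1$ be the smallest integer with $e^{Q_j}\|x_0\|_2\ge1+e^{C_1(K+1)}$. Since $Q_j=\ell Q_{j-1}+1$, we have $Q_j\le C(K+1)$. If $j>k$, then $K+1\ge cQ_k$ and we are done. Otherwise, consider the entire function
\[
g(z)=x_0^T\big(x_j(Y(z))-F_j(Y(z))\big)/\|x_0\|_2 .
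\]
We have $|g|\le\delta$ on $[-s,s]$, and $|g(1)|\ge1$ by \eqref{eq:Ystar}. Lemma~\ref{lem:growth}(i) gives $|g|\le e^{C(K+1)}$ on $|z|\le2$. Let $\omega>0$ be the harmonic measure of $[-s,s]$ in the slit disc $\{|z|<2\}\setminus[-s,s]$, seen from $z=1$. The maximum principle for $\log|g|$ yields $1\le\delta^\omega e^{C(K+1)}$, that is, $K+1\ge c\log(1/\delta)$.
\end{proof}

All of these bounds concern the largest number of queries that a design may make. The expected number can be much smaller, as for other randomized unbiased estimators \cite{RG,CCS}. In Algorithm~\ref{alg} it is at most $K_0+2m/r^2+L$, because $\|\zeta\|_*$ has mean $2m/r$.

\section{Examples}\label{sec:examples}

Section~\ref{sec:linear} evaluates the threshold for linear systems and shows that randomization can save the full factor $M$. Section~\ref{sec:nonlinear} discusses nonlinear systems.

\subsection{Linear systems}\label{sec:linear}

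For $v\in\CC^M$, let $|v|_\Dcal=\min\{\sum_i|\alpha_i|:v=\sum_i\alpha_id_i,\ \alpha_i\in\CC\}$. The threshold is a weighted resolvent norm.

\begin{proposition}\label{prop:linear}
If $\ell=1$ and Assumption~\ref{ass} holds, then
\[
\kappa=2\sigma^2\sup_{[A,B]^T\in\Theta}\ \sup_{|\lambda|>1}\ \max_{\|y\|_2=1}\ \log|\lambda|\;\big|[(\lambda I-A)^{-1}y;\,0]\big|_\Dcal^2 ,
\]
where $\lambda\in\CC$ and $y\in\CC^n$.
\end{proposition}

\begin{proof}
Let $O=[A,B]^T\in\Theta$ and $|\lambda|>1$. The state matrix of $O+Z$ has the eigenvalue $\lambda$ if and only if $Z^Tv=y$ for some unit vector $y$ and $v=[(\lambda I-A)^{-1}y;0]$. This equation implies $1\le\sigma\|Z\|\,|v|_\Dcal$. By duality, there is $g\in\CC^M$ with $\max_i|g^Td_i|=1$ and $g^Tv=|v|_\Dcal$. The solution $Z=gy^T/|v|_\Dcal$ attains equality. Inserting the smallest $\|Z\|$ into \eqref{eq:kappa} gives the formula.
\end{proof}

For example, take $n=M=L=1$, $d_1=1$, and $\Theta=\{0\}$. Then $\kappa=\sigma^2/e$. This agrees with a direct computation. By Lemma~\ref{lem:wick}, the MSE of $T_{x_k}$ is $x_0^2\,k!\,(\sigma^2/K)^k$, which changes from exponential growth to exponential decay at $K\sim\sigma^2k/e$.

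\begin{proposition}\label{prop:gap}
For every $M$, there are stable linear systems and dictionaries for which $\kfix/\kappa$ is arbitrarily close to $M$. The set $\Theta$ can be taken to be a ball.
\end{proposition}

\begin{proof}
Let $p=0$, $n=M=L$, $\sigma=1$, and $0<\eta<1$. With the canonical basis vectors $e_i$, set
\[
A=\operatorname{diag}(1-\eta,1-\eta^2,\dots,1-\eta^M),\qquad d_i=\eta^{-i/2}e_i ,
\]
and first take $\Theta=\{A\}$. Here $|v|_\Dcal=\sum_i\eta^{i/2}|v_i|$. Proposition~\ref{prop:linear} with $|\lambda|=1+s$ gives
\[
\kappa\le\sup_{s>0}\sum_{i=1}^M\frac{2s\eta^i}{(s+\eta^i)^2}\le\frac12+2M\sqrt\eta .
\]
Indeed, each term is at most $\min\{1/2,\,2s/\eta^i,\,2\eta^i/s\}$, and $\sqrt\eta<s/\eta^i<1/\sqrt\eta$ holds for at most one $i$.

On the other hand, every probability vector has an entry $w_i\le1/M$. For $Z=2\eta^ie_ie_i^T$ we have $G(A+Z)=\log(1+\eta^i)$ and $\|Z\|_w^2=4w_i\eta^i$. Hence $\kfix\ge M(1-\eta/2)/2$, and $\kfix/\kappa\to M$ as $\eta\to0$.

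Finally, enlarge $\Theta$ to a ball around $A$. This does not decrease $\kfix$. Since $G$ vanishes in a neighborhood of $A$, it increases $\kappa$ by a factor that tends to $1$ as the radius tends to zero.
\end{proof}

The modes in this example have separated time scales. A fixed design has to pay for all of them, whereas the randomized design pays essentially for only one.

\subsection{Polynomially nonlinear systems}\label{sec:nonlinear}

Lemma~\ref{lem:CR} and \eqref{eq:Ystar} give a bound that needs neither Assumption~\ref{ass} nor a limit. For every $k$, every real $O$, and every unbiased predictor $T$ of $x_k$ with budget $K$,
\[
\Exp_O\|T-x_k(O)\|_2^2\ge\big\|e^{Q_k}x_0-x_k(O)\big\|_2^2\;e^{-K\|Y_*-O\|^2}.
\]
For quadratic models, such as the Lotka--Volterra model in \cite{UWWP}, we have $Q_k=2^k-1$. Along a bounded trajectory, a bounded MSE therefore requires $K\ge c\,2^k$ for large $k$. So the re-sampling scheme has no accurate nonlinear counterpart with a budget that is polynomial in the horizon. This is consistent with the bias bounds in \cite{UWWP}, which concern a fixed horizon and vanishing noise.

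The restriction $q<\sqrt\ell$ in Proposition~\ref{prop:upper} cannot be relaxed. Consider a scalar autonomous model for which $x_0=1$ is a fixed point with multiplier $q=\sqrt\ell$. Then $\partial x_k/\partial A_1=\sum_{j<k}q^j\ge\sqrt{Q_k}$. Letting $Z\to0$ in \eqref{eq:CR} shows that every unbiased predictor has MSE at least $cQ_k/K$. This does not vanish for budgets proportional to $Q_k$.

\section{Conclusions}

Accurate unbiased state predictions become possible at a budget of $\kappa Q_k$ queries. The constant is determined by unstable complex models, although the queried system is real and may be stable. Adapting to the responses does not lower this threshold, while randomizing the design can save a factor of up to $M$. Our upper bounds assume that rows can be queried repeatedly, and they count queries only. Algorithm~\ref{alg} needs $\sigma$, $\Theta$, and an integral in $2m$ dimensions, whereas the predictor \eqref{eq:two} costs one complex simulation and is within a factor $2M$ of the optimal budget. It remains open whether the constant $\kappa$ can be attained at a comparable computational cost, and what the sharp constant is when $\sigma$ is unknown.

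\begin{thebibliography}{99}
\small
\bibitem{Bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14:187--214, 1961.
\bibitem{BA} B.~Berndtsson and M.~Andersson. Henkin--Ramirez formulas with weight factors. \emph{Ann. Inst. Fourier}, 32(3):91--110, 1982.
\bibitem{BP} B.~Berndtsson and M.~Passare. Integral formulas and an explicit version of the fundamental principle. \emph{J. Funct. Anal.}, 84:358--372, 1989.
\bibitem{CR} D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Ann. Math. Statist.}, 22:581--586, 1951.
\bibitem{CCS} N.~Chopin, F.~R. Crucinio, and S.~S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.
\bibitem{Elfving} G.~Elfving. Optimum allocation in linear regression theory. \emph{Ann. Math. Statist.}, 23:255--262, 1952.
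\bibitem{Halmos} P.~R. Halmos. The theory of unbiased estimation. \emph{Ann. Math. Statist.}, 17:34--43, 1946.
\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.
\bibitem{Kolmogorov} A.~N. Kolmogorov. Unbiased estimates. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 14:303--326, 1950.
\bibitem{McLeish} D.~McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.}, 17:301--315, 2011.
\bibitem{MGC} S.~A. McQuarrie, M.~Guo, and A.~Chaudhuri. Active learning for data-driven reduced models of parametric differential systems with Bayesian operator inference. arXiv:2601.00038, 2026.
\bibitem{Milnor} J.~Milnor. \emph{Dynamics in One Complex Variable}. Princeton University Press, third edition, 2006.
\bibitem{P} B.~Peherstorfer. Sampling low-dimensional Markovian dynamics for pre-asymptotically recovering reduced models from data with operator inference. arXiv:1908.11233, 2019.
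\bibitem{PW} B.~Peherstorfer and K.~Willcox. Data-driven operator inference for nonintrusive projection-based model reduction. \emph{Comput. Methods Appl. Mech. Engrg.}, 306:196--215, 2016.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043, 2015.
\bibitem{SGWF} R.~Schurig, P.~van Goor, K.~Worthmann, and R.~Findeisen. On data-driven unbiased predictors using the Koopman operator. arXiv:2602.04720, 2026.
\bibitem{SLPM} A.~Somalwar, B.~D. Lee, G.~J. Pappas, and N.~Matni. Statistical efficiency of single- and multi-step models for forecasting and control. arXiv:2603.23465, 2026.
\bibitem{Stefanski} L.~A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.
\bibitem{SND} L.~A. Stefanski, S.~J. Novick, and V.~Devanarayan. Estimating a nonlinear function of a normal mean. \emph{Biometrika}, 92:732--736, 2005.
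\bibitem{UHP} W.~I.~T. Uy, D.~Hartmann, and B.~Peherstorfer. Operator inference with roll outs for learning reduced models from scarce and low-quality data. arXiv:2212.01418, 2022.
\bibitem{UWWP} W.~I.~T. Uy, Y.~Wang, Y.~Wen, and B.~Peherstorfer. Active operator inference for learning low-dimensional dynamical-system models from noisy data. arXiv:2107.09256, 2021.
\bibitem{ZL} F.~Zhou and P.~Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint, 2019.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

The argument applies to any norm $\|\cdot\|$, because all norms on $\CC^{M\times n}$ are equivalent.

\paragraph{Global growth.}
Put $a_k(Y)=\max\{1,\|x_k(Y)\|_2\}$ and $\gamma(Y)=1+(\ell+\sup_k\|u_k\|_2)\|Y\|_F$. Since $\|x^j\|_2\le\|x\|_2^j$, we have $a_{k+1}\le\gamma a_k^\ell$. Therefore
\begin{equation}\label{eq:iter}
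\log a_k\le Q_{k-j}\log\gamma+\ell^{k-j}\log a_j,\qquad 0\le j\le k.
\end{equation}
With $j=0$ and $\ell^k\le\ell Q_k$, this proves (i). For $\ell\ge2$, the nonnegative continuous functions
\[
G_k=\ell^{-k}\big((\ell-1)\log a_k+\log\gamma\big)
\]
are nonincreasing in $k$. Hence the limit in \eqref{eq:kappa} exists and equals $\lim_kG_k$. For all $\ell$ we have $G(Y)\le C\log(2+\|Y\|)$.

\paragraph{Small perturbations.}
Let $Y=O+Z$ with $O\in\Theta$ and $\|Z\|\le1$, and put $y_j=x_j(Y)-x_j(O)$. As long as $\|y_j\|_2\le\eta\le1$, Taylor's theorem gives
\[
\|y_{j+1}-J_j(O)y_j\|_2\le C_1(\|Z\|+\eta\|y_j\|_2),
\]
with $C_1$ independent of $j$, $O$, and $\eta$. Fix $\eta$ so small that $q_1=q+bC_1\eta<\beta$. Suppose that $\|y_i\|_2\le\eta$ for all $i<j$. By Assumption~\ref{ass},
\[
\|y_j\|_2\le s_j:=bC_1\sum_{i<j}q^{j-1-i}(\|Z\|+\eta\|y_i\|_2),
\]
and likewise for smaller indices. Hence $s_{i+1}\le q_1s_i+bC_1\|Z\|$ for $i<j$, which gives $s_j\le C_2\beta^j\|Z\|$. Set $r_0=\min\{1,\eta/C_2\}$. If $\|Z\|\le r_k$, induction shows that $\|y_j\|_2\le\eta$ for all $j\le k$. This proves (ii).

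If $\beta>1$, then $\ell\ge2$, and (ii) and \eqref{eq:iter} give
\begin{equation}\label{eq:restart}
\max_{i\le k}\log a_i(Y)\le C\ell^{k-j}\le C\Big(\frac{\beta^2}{\ell}\Big)^jQ_k\Delta(Y)^2
\qquad\text{if } r_{j+1}\le\Delta(Y)<r_j,\ \ j<k.
\end{equation}

\paragraph{The escape rate is attained.}
Let $\ell=1$. We claim that $\liminf_kk^{-1}\log a_k\ge G$ on a dense set. There is nothing to prove where $\rho(A)\le1$. Otherwise, let $v\neq0$ satisfy $v^TA=\lambda v^T$ with $|\lambda|=\rho(A)>1$. Then
\[
\lambda^{-k}v^Tx_k(Y)\longrightarrow v^Tx_0+\sum_{i\ge0}\lambda^{-1-i}v^TBu_i .
\]
Because $x_0\ne0$, a similarity transformation of $A$ that is arbitrarily close to the identity makes $v^Tx_0\ne0$. Multiplying $B$ by a number arbitrarily close to $1$ then makes the limit nonzero, which proves the claim. Since $G$ is continuous for $\ell=1$, part (iii) follows. For $\ell\ge2$, part (iii) is immediate from \eqref{eq:kappa}.

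\paragraph{The threshold is positive and finite.}
The trajectory of $Y_*$ is unbounded, so $Y_*\notin\Theta$ and $\kappa>0$. The ratio $G/\Delta^2$ is bounded where $\Delta\ge r_0$, because $G$ grows at most logarithmically. If $\beta=1$, then $G=0$ where $\Delta<r_0$. This follows from (ii), together with the claim above and continuity if $\ell=1$. If $\beta>1$, then \eqref{eq:restart} bounds the ratio where $0<\Delta<r_0$. Thus $\kappa<\infty$.

\paragraph{Uniform upper bound.}
To prove (iv), put $g=\kappa'\Delta^2/2$. We have to show that, for large $k$,
\begin{equation}\label{eq:goal}
\max_{j\le k}\log a_j\le Q_kg
\end{equation}
wherever $\Delta\ge r_k$. By (i), there is $R$ such that \eqref{eq:goal} holds where $\Delta\ge R$. There is also $j_0$ such that it holds where $r_k\le\Delta<r_{j_0}$: this set is empty if $\beta=1$, and otherwise we use \eqref{eq:restart} and $\beta^2<\ell$. It remains to treat the compact set $\mathcal C=\{r_{j_0}\le\Delta\le R\}$, on which $g>G\ge0$.

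Let $\ell\ge2$. The open sets $\{G_j<g\}$ increase with $j$ and cover $\mathcal C$. Hence there are $j_1$ and $\eta>0$ with $G_{j_1}\le(1-\eta)g$ on $\mathcal C$. For $j_1\le j\le k$ we obtain $\log a_j\le(1-\eta)\ell^kg/(\ell-1)$, which is at most $Q_kg$ for large $k$. The finitely many $a_j$ with $j<j_1$ are bounded on $\mathcal C$, so \eqref{eq:goal} follows.

Let $\ell=1$ and $Y\in\mathcal C$. Choose $G(Y)<g'<g''<g(Y)$ and an induced matrix norm in which $A$ has norm less than $e^{g'}$. This norm bound and the inequality $g>g''$ persist in a bounded neighborhood of $Y$. There we have $\max_{j\le k}a_j\le C(k+1)e^{kg'}\le e^{kg''}$ for large $k$. Finitely many such neighborhoods cover $\mathcal C$. \qed

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

We deform the Gaussian reproducing formula so that $F$ is evaluated where \eqref{eq:hyp} gives the best bound. Weighted formulas of this kind go back to \cite{BA,BP}; we prove the version that we need directly. Identify $\CC^{M\times n}$ with $\CC^m$, and write $t=\|\zeta\|_*$ and $R=\max_{O\in\Theta}\|O\|$.

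\paragraph{Definition of the density.}
Choose Borel maps $o$ and $v$ such that
\[
o(\zeta)\in\Theta,\quad \re\ip{\zeta}{o(\zeta)}=h(\zeta),\qquad \|v(\zeta)\|\le1,\quad \re\ip{\zeta}{v(\zeta)}=t .
\]
Let $W$ be the convolution of $\zeta\mapsto o(\zeta)+(4r+t/\nu)v(\zeta)$ with a fixed smooth probability density supported in the unit ball of $\|\cdot\|_*$. Since $r\le1$ and $\nu\ge4$, the map $W$ and its first two derivatives are bounded by $C(1+t)$. Define
\[
\mu(\zeta)=\pi^{-m}F(W(\zeta))\,e^{-\ip{\zeta}{W(\zeta)}}\det\Big(\frac{\partial W_i}{\partial\bar\zeta_j}(\zeta)\Big)_{i,j=1}^m .
\]

\paragraph{Bound on the density.}
The function $\Delta$ is convex because $\Theta$ is convex. Jensen's inequality gives $\Delta(W(\zeta))\le4r+(t+1)/\nu$. By \eqref{eq:hyp},
\begin{equation}\label{eq:FW}
\|F(W(\zeta))\|_2\le Se^{(t+1)^2/(2\nu)}.
\end{equation}
Let $\|\zeta'-\zeta\|_*\le1$ and $t'=\|\zeta'\|_*$. Then $\re\ip{\zeta}{o(\zeta')}\ge h(\zeta)-2R$ and $\re\ip{\zeta}{v(\zeta')}\ge t'-1$. Moreover, $t'-1\ge t-2$ and $t'(t'-1)\ge t^2-3t-1$. Averaging over $\zeta'$ yields
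\begin{equation}\label{eq:zetaW}
\re\ip{\zeta}{W(\zeta)}\ge h(\zeta)-2R+4r(t-2)+\frac{t^2-3t-1}{\nu}.
\end{equation}
Together, \eqref{eq:FW} and \eqref{eq:zetaW} give
\[
\|\mu(\zeta)\|_2\le CS(1+t)^m\exp\Big(-h(\zeta)-4rt+\frac{4t}{\nu}-\frac{t^2}{2\nu}\Big).
\]
Since $4/\nu\le r$ and $(1+t)^m\le Cr^{-m}e^{rt}$, this proves \eqref{eq:mu}.

\paragraph{The representation.}
Fix $Y$, and let $\Phi(\zeta,X)=F(X)e^{\ip{\zeta}{Y-X}}$, which is holomorphic in both arguments. For $s\in[0,1]$, put $W^s(\zeta)=(1-s)\bar\zeta+sW(\zeta)$, let $P$ be the matrix with entries $P_{ij}=\partial W^s_i/\partial\bar\zeta_j$, and define
\[
I(s)=\pi^{-m}\int\Phi(\zeta,W^s(\zeta))\det P\;d\zeta .
\]
Then $I(1)=\int e^{\ip{\zeta}{Y}}\mu(\zeta)\,d\zeta$. The monomials $\zeta^\alpha$ are orthogonal with squared norm $\alpha!$ for the weight $\pi^{-m}e^{-\|\zeta\|_F^2}$. Expanding the exponential therefore gives
\[
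I(0)=\pi^{-m}\int F(\bar\zeta)\,e^{\ip{\zeta}{Y}}e^{-\|\zeta\|_F^2}\,d\zeta=F(Y).
\]

It remains to show that $I$ is constant. Let $P^{ij}$ be the cofactors of $P$. They satisfy
\[
\sum_jP_{lj}P^{ij}=\delta_{li}\det P,\qquad \sum_j\frac{\partial P^{ij}}{\partial\bar\zeta_j}=0 .
\]
The second relation is the Piola identity, which holds because the derivatives $\partial/\partial\bar\zeta_j$ commute. Denote derivatives with respect to $s$ by a dot. Since $\Phi$ is holomorphic, $\partial\Phi(\zeta,W^s(\zeta))/\partial\bar\zeta_j=\sum_l(\partial\Phi/\partial X_l)P_{lj}$. Therefore
\[
\sum_j\frac{\partial}{\partial\bar\zeta_j}\Big(\Phi\sum_i\dot W^s_iP^{ij}\Big)
=\sum_i\frac{\partial\Phi}{\partial X_i}\dot W^s_i\det P+\Phi\sum_{i,j}\dot P_{ij}P^{ij}
=\frac{\partial}{\partial s}\big(\Phi\det P\big).
\]
By \eqref{eq:zetaW}, $\re\ip{\zeta}{W^s(\zeta)}$ grows at least quadratically in $t$, uniformly in $s$. Apart from the exponential in $\Phi$, all factors grow at most polynomially. Hence all terms above have Gaussian decay, and we may differentiate under the integral. The left-hand side is a divergence and integrates to zero. Thus $I'(s)=0$, and $I(1)=F(Y)$. \qed

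\end{document}
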